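# Counting the separating variable subsets of a perceptron with a hidden subset

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset of variables that classifies more patterns than chance allows is evidence of structure, but it need not be the subset that carries the structure. We quantify this distinction for the perceptron. We take $P=\alpha N$ Gaussian or spherical inputs and draw the labels uniformly from the dichotomies that a hidden subset of $M=\rho N$ variables can realize. For all fixed $0<\rho<1$ and $\alpha>2\rho$, we prove a two-parameter variational formula for the exponential growth rate of the number of $M$-subsets that separate the data. The data carry extensive information about the hidden subset exactly when $\alpha>2\rho$, yet exponentially many subsets separate them at every load. We also determine the mean fraction of wrong variables in a random separating subset, apart from countably many values of $\rho$ for each ratio $\alpha/\rho$. The proof rests on an exactly normalized soft version of Cover's counting theorem.

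## 1 Introduction

When a search over subsets of features ends with a perfect classifier, two questions arise. The first is whether the success could be accidental. The second is whether the selected features are the right ones.

For a fixed set of $M$ features, the first question was settled by Cover (1965): about $2M$ randomly labelled patterns can be separated by chance. Gardner (1988) recovered this capacity from the volume of the feasible weights. Xu, Ohzeki and Kabashima (2025) took the search over subsets into account. They introduced the number $\mathcal N$ of separating $M$-subsets of $N$ variables, wrote it as the $m\to0$ limit of a sum of $m$-th powers of Gardner volumes, in the manner of Monasson and O'Kane (1994), and estimated it for pure noise by the replica method.

The second question calls for the same count when a true subset exists. Nagata et al. (2015) examined the instability of selected features by exhaustive search. Obuchi et al. (2018) counted well-fitting supports in sparse linear regression, again with replicas. The closest rigorous result is the mutual information formula of Barbier et al. (2019) for generalized linear models, extended to sublinear sparsity by Luneau, Barbier and Macris (2020). There a teacher vector generates the labels, so the patterns are conditionally independent and the posterior weights each subset by its volume. This is the case $m=1$, and it does not determine $\mathcal N$.

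We study the hypothesis that a hidden subset separates the data, with nothing else assumed. Its posterior is uniform on the separating subsets, which is the case $m=0$. Its likelihood is the indicator that a linear program is feasible, and it does not factorize over patterns. For Gaussian or spherical inputs in the proportional limit, we obtain the growth rate of $\mathcal N$ at every load (Theorem 5). We also obtain the mean number of wrongly selected variables, outside a countable set of $\rho$ for each $\alpha/\rho$ (Theorem 7). We do not determine the typical count for pure noise.

Section 2 defines the model, and Section 3 introduces a soft substitute for separability. Section 4 evaluates the soft model and transfers the answer to the original one. Section 5 gives the results, and Section 6 discusses them.

## 2 Problem setting

Let $N\to\infty$ with $P=\alpha N+O(1)$ and $M=\rho N+O(1)$. Let $X$ be the $P\times N$ matrix whose rows are the inputs multiplied by their labels. Under the noise law $\mathbb P$, its entries are independent standard Gaussians. A set $S\subset\{1,\dots,N\}$ *separates* if $Xw>0$ for some $w$ supported on $S$. Positive rescaling of the rows does not affect this property, so spherical inputs are covered too.

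Write $\mathcal H$ for Shannon entropy, $\mathcal H(\rho)$ for the binary entropy, and $\mathcal I$ for mutual information. By Wendel (1962) and Cover (1965), a given $M$-subset separates with probability
$$p_N=2^{1-P}\sum_{j<M}\binom{P-1}{j}.$$
For $\alpha>2\rho$ this gives
$$p_N=e^{-NJ+o(N)},\qquad J=\alpha\ln2-\alpha\mathcal H(\rho/\alpha)>0. \tag{1}$$

The *hidden-subset law* $\mathbb P^*$ draws a uniform $M$-subset $S^*$ and conditions $X$ on the event that $S^*$ separates. Cover's count is the same for almost all inputs. An equivalent description is therefore to draw the inputs freely and choose the labels uniformly among the dichotomies that $S^*$ can realize.

Let $\mathcal N$ be the number of separating $M$-subsets. By Bayes' rule, $S^*$ is uniform on these subsets given $X$, and the law of $X$ has density $\mathcal N/\mathbb E\mathcal N$ with respect to $\mathbb P$. We seek the limits under $\mathbb P^*$ of $N^{-1}\ln\mathcal N$ and of
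$$\varepsilon_N=\frac1N\mathbb E^*|S'\setminus S^*|=\frac1N\sum_i\mathbb E^*\operatorname{Var}(\mathbf 1_{i\in S^*}\mid X), \tag{2}$$
where $S'$ is an independent uniform choice among the separating $M$-subsets.

## 3 Analytical formulation

In Sections 3 and 4 and in the appendices, we assume $\alpha>2\rho$ and also allow $\rho=1$, with $M=N$. Put
$$\zeta=\frac{\rho}{\alpha-\rho}\in(0,1),\qquad E=\frac{\sqrt\rho}{\zeta},\qquad \chi=\sqrt\rho\,\zeta,\qquad\beta=E-\chi .$$
Then $E\chi=\rho$, $\zeta/(1+\zeta)=\rho/\alpha$, and $J=\rho\ln\zeta+\alpha\ln\frac2{1+\zeta}$.

### 3.1 Two scalar channels

Let $c\sim\mathrm{Bernoulli}(\rho)$. Given $c$, let $U$ be a centred Gaussian with variance $1$ if $c=0$ and $\zeta^{-2}$ if $c=1$. Let $V$ have density
$$\frac{2}{1+\zeta}\big[\varphi(v)\mathbf 1_{v\ge0}+\varphi(v/\zeta)\mathbf 1_{v<0}\big],$$
where $\varphi$ is the standard Gaussian density. With an independent standard Gaussian $Z$, set
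$$U_r=\sqrt r\,U+\sqrt{1-r}\,Z,\qquad V_q=\sqrt q\,V+\sqrt{1-q}\,Z.$$
Let $\psi_U(r)$ and $\psi_V(q)$ be the Kullback–Leibler divergences of their laws from the standard Gaussian. Our formula will involve
$$D=D(\alpha,\rho)=\max_{0\le r\le1}\ \min_{0\le q\le1}\Big\{\psi_U(r)+\alpha\psi_V(q)-\frac{\beta^2}2qr\Big\}. \tag{3}$$

To reach (2), we also allow weak hints about the hidden subset. Fix $b\in[0,1)$, and let $\tau$ be the bit $c$ flipped independently with probability $(1-b)/2$. The case $b=0$ means no hints and suffices for Theorem 5. Set $\psi_U^b(r)=\psi_U(r)+\mathcal I(U_r;\tau)$ and
$$D_t^b=\max_{0\le r\le1}\ \min_{0\le q\le1}\Big\{\psi^b_U(tr)+\alpha\psi_V(tq)-\frac{\beta^2}2tqr\Big\}.$$
This is continuous in $t\in[0,1]$, and $D_1^0=D$.

Under $\mathbb P$, let $(c_i,\tau_i)_{i\le N}$ be independent copies of $(c,\tau)$, independent of $X$, and let $S=\{i:c_i=1\}$. We also write $\tau$ for the vector of hints. Put
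$$\mathcal E=\{|S|=M,\ S\text{ separates}\},\qquad L^*=\frac{\mathbb P(\mathcal E\mid X,\tau)}{\mathbb P(\mathcal E)}.$$
Then $\mathbb P^*=\mathbb P(\,\cdot\mid\mathcal E)$ with $S^*=S$, and $L^*$ is the density of $(X,\tau)$ under this law. By (1), $\mathbb P(\mathcal E)=e^{-NJ+o(N)}$. When $b=0$, we have $L^*=\mathcal N/\mathbb E\mathcal N$.

### 3.2 A soft version of Cover's theorem

Fix $t\in[0,1)$ and put $s=1-t$ and $A=\sqrt{t/N}\,X$. Under $\mathbb P$, let $g\in\mathbb R^N$ and $h\in\mathbb R^P$ have independent $N(0,s)$ entries, independent of everything else. Define
$$\Phi=\max_{w\in\mathbb R^S}\ \min_{\lambda\in\mathbb R_+^P}\Big\{\lambda^\top Aw+g\cdot w+h\cdot\lambda-\frac{sE}2|w|^2+\frac{s\chi}2|\lambda|^2\Big\},\qquad W=\zeta^{|S|}\Big(\frac2{1+\zeta}\Big)^Pe^{\beta\Phi}.$$
The idea of trading a Gaussian matrix for two Gaussian vectors comes from Gordon (1988).

From now on $(w,\lambda)$ denotes the unique saddle point. It is characterized by
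$$g_S=sEw-A_S^\top\lambda,\qquad h=z-s\chi\lambda-Aw,\qquad \lambda,z\ge0,\qquad\lambda\cdot z=0, \tag{4}$$
where $A_S$ consists of the columns in $S$. These equations give $sE|w|^2+s\chi|\lambda|^2=g\cdot w-h\cdot\lambda$. Together with the trial points $w=0$ and $\lambda=0$, this yields
$$|w|^2+|\lambda|^2\le\frac{|g|^2+|h|^2}{(s\chi)^2},\qquad -\frac{|h|^2}{2s\chi}\le\Phi\le\frac{|g|^2}{2sE}. \tag{5}$$
The saddle point is locally Lipschitz in all parameters. Since $\beta<E$, the bounds (5) justify the differentiations and Gaussian integrations by parts below.

Let $I=\{\mu:\lambda_\mu>0\}$, let $B=A_{I,S}$, and put
$$R=(s^2\rho+B^\top B)^{-1},\qquad R'=(s^2\rho+BB^\top)^{-1}.$$
By (4), the Hessian of $\Phi$ in $(g_S,h_I)$ is almost everywhere
$$K=\begin{pmatrix}sE&-B^\top\\-B&-s\chi\end{pmatrix}^{-1},\qquad K_{gg}=s\chi R,\quad K_{hh}=-sER',\quad\|K\|_{\rm op}\le\frac1{s\chi}. \tag{6}$$

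The next lemma uses the sign symmetry that underlies the Wendel–Cover formula.

**Lemma 1.** *We have $\mathbb E[W\mid S]=1$. The probability law $\mathbb Q_t=W\cdot\mathbb P$ can be generated as follows.*

1. *Draw $(S,\tau,X,g_{S^c})$ as under $\mathbb P$. Put each row in $I$ independently with probability $\rho/\alpha$.*
2. *Draw $w\sim N(0,sR)$ and $\lambda_I\sim N(0,sR')$ independently. For $\mu\notin I$, draw $z_\mu\sim N((Aw)_\mu,s)$ independently. Set $\lambda_{I^c}=0$ and $z_I=0$.*
3. *Whenever $\lambda_\mu$ or $z_\mu$ is negative, reverse its sign and that of row $\mu$ of $X$. Define $g_S$ and $h$ by (4).*

*Proof.* For fixed $(S,X)$, equation (4) defines a piecewise linear bijection between $(g_S,h)$ and $(w,z-\lambda)$. On the piece indexed by $I$, its Jacobian is
$$|\det K|^{-1}=(s\chi)^{|I|-|S|}\det R^{-1}=\zeta^{|I|-|S|}(\det R\,\det R')^{-1/2}. \tag{7}$$
Substituting (4) gives $\Phi=\frac s2(E|w|^2-\chi|\lambda|^2)-\lambda^\top Aw$. Because $\beta=E-\chi$, the terms in $\lambda^\top Aw$ cancel in the following expression:
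$$\beta\Phi-\frac{|g_S|^2+|h|^2}{2s}=-\frac1{2s}\Big[s^2\rho\big(|w|^2+|\lambda|^2\big)+|A_S^\top\lambda|^2+|z-Aw|^2\Big]. \tag{8}$$
In the new variables, the density of $W\cdot\mathbb P$ is therefore $2^P\mathbf 1_{\lambda,z\ge0}$ times the density produced by steps 1 and 2. The latter is invariant under the $2^P$ simultaneous sign changes of rows and of the corresponding $\lambda_\mu,z_\mu$. This proves both claims. ∎

## 4 Interpolation computation

Fix $t_0\in(0,1)$ and take $t\le t_0$. Constants may depend on $t_0,\alpha,\rho,b$.

For $q,r\in[0,s]$, write $g=g_0+g_1$ and $h=h_0+h_1$. Under $\mathbb P$ the four parts are independent Gaussian vectors, and the entries of $g_0$ and $h_0$ have variances $r$ and $q$. Define
$$L=\mathbb E[W\mid X,\tau,g_0,h_0],\qquad f_N(t,q,r)=\frac1N\mathbb E_t\ln L.$$
Here $\mathbb E_t$ is expectation under $\mathbb Q_t$. We write $\langle\cdot\rangle=\mathbb E_t[\,\cdot\mid X,\tau,g_0,h_0]$, and $L_t(X,\tau)$ for $L$ at $q=r=0$.

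We use three estimates, derived in Appendices A–C. The first concerns
$$Q=\frac{|w|^2}N,\qquad F=\frac{|\lambda|^2}N,\qquad T=\frac{s\operatorname{tr}R}N,\qquad T'=\frac{s\operatorname{tr}R'}N.$$
Uniformly in $t\le t_0$ and $q,r\in[0,s]$,
$$Q,\ F,\ T,\ T'=1+O(N^{-1/2})\quad\text{in }L^p(\mathbb Q_t)\text{ for every }p<\infty, \tag{9}$$
$$N^{-1}\ln L-f_N(t,q,r)\to0\quad\text{in }L^2(\mathbb Q_t). \tag{10}$$
The third connects the soft model to a noisy copy of the original one. If $X^t=\sqrt t\,X+\sqrt s\,G'$ with $G'$ an independent standard Gaussian matrix, then
$$N^{-1}\ln L_t(X^t,\tau)-f_N(t,0,0)\to0\quad\text{in }\mathbb P^*\text{-probability}. \tag{11}$$

### 4.1 Derivatives of $f_N$

Put $m=\langle w\rangle$, $u=N^{-1}\mathbb E_t|m|^2$ and $\hat u=N^{-1}\mathbb E_t|\langle\lambda\rangle|^2$. By (9), both $u$ and $\hat u$ are at most $1+o(1)$.

Realize $g_0$ as a $\mathbb P$-Brownian motion in $r$. Then $L$ is a $\mathbb P$-martingale and $\nabla_{g_0}\ln L=\beta m$. Under $\mathbb Q_t$, the conditional expectation $m$ is a martingale. Girsanov's theorem gives a $\mathbb Q_t$-Brownian motion $\xi$ with
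$$d\ln L=\beta m\cdot d\xi+\frac{\beta^2}2|m|^2dr,\qquad dm=(\nabla_{g_0}m)\,d\xi. \tag{12}$$
The same argument applies to $h_0$, so
$$\partial_rf_N=\frac{\beta^2}2u,\qquad\partial_qf_N=\frac{\beta^2}2\hat u. \tag{13}$$
Both $u$ and $\hat u$ are nondecreasing in $q$ and $r$, because increasing either parameter reveals more information. They are smooth for $0<q,r<s$.

At $t=0$ we have $\Phi=|g_S|^2/(2E)-|h_-|^2/(2\chi)$, where $h_-=\max(-h,0)$. Under $\mathbb Q_0$, the $g_i$ and $h_\mu$ are thus independent copies of $U$ and $V$. Hence
$$f_N(0,q,r)=\psi_U^b(r)+\frac PN\psi_V(q). \tag{14}$$
In particular, $\psi^b_U$ and $\psi_V$ are convex, nondecreasing and Lipschitz. The function
$$\gamma_V(q):=\frac{2\alpha}{\beta^2}\psi_V'(q)=\frac{\alpha}{\chi^2}\,\mathbb E\big[\mathbb E(V_-\mid V_q)^2\big] \tag{15}$$
is smooth on $[0,1)$ and increases from $2\rho/(\pi\alpha)$ to $1$.

**Lemma 2.** *Uniformly in $t\in(0,t_0]$ and $q\in(0,s)$,*
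$$\int_0^s\Big|\partial_tf_N-\frac{\beta^2}2u\hat u\Big|\,dr\to0.$$

*Proof.* Regard $W$ as a function of $(t,A,g,h)$. The entries of $A$ have variance $t/N$, while the variances of $g_1$ and $h_1$ decrease at unit rate. Since $\nabla_A\Phi=\lambda w^\top$, the heat equation gives
$$N\partial_tf_N=\frac{\beta^2}{2N}\mathbb E_t\|\langle\lambda w^\top\rangle\|_{\rm F}^2+\mathbb E_t[(1+\ln L)\eta],\qquad \eta=\frac1W\Big(\partial_t+\frac{\Delta_A}{2N}-\frac{\Delta_g+\Delta_h}2\Big)W. \tag{16}$$

*The remainder.* At fixed $A$, we have $\partial_t\Phi=\frac N2(EQ-\chi F)$. To first order, a change of $A_{\mu i}$ acts in (4) like changes of $g_i$ and $h_\mu$ proportional to $\lambda_\mu$ and $w_i$. Thus (6) gives
$$\Delta_g\Phi=N\chi T,\qquad\Delta_h\Phi=-NET',\qquad\Delta_A\Phi=N^2(\chi FT-EQT')+2\lambda^\top K_{hg}w.$$
Collecting terms and using $\beta=E-\chi$, we obtain
$$\eta=\frac{N\beta}2\Big[\beta(Q-1)(F-1)+\chi(F-1)(T-1)-E(Q-1)(T'-1)\Big]+\frac\beta N\lambda^\top K_{hg}w.$$
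Every term in the bracket is a product of two fluctuations, so (9) gives $\mathbb E_t\eta^2\le C$. Also $\mathbb E_t\eta=\frac d{dt}\mathbb EW=0$ by Lemma 1. By (10) and Cauchy–Schwarz, the last expectation in (16) is $o(N)$.

*The main term.* Let $\operatorname{Cov}$ denote covariance under $\langle\cdot\rangle$. We have
$$\nabla_{g_0}m=\beta\operatorname{Cov}(w)+\langle s\chi R\rangle\succeq\beta\operatorname{Cov}(w).$$
Hence (12) implies $N\partial_ru\ge\beta^2\mathbb E_t\|\operatorname{Cov}(w)\|_{\rm op}^2$. It follows that
$$\mathbb E_t\|\operatorname{Cov}(\lambda,w)\|_{\rm F}^2\le\mathbb E_t\big[\|\operatorname{Cov}(w)\|_{\rm op}\langle|\lambda|^2\rangle\big]\le CN^{3/2}(\partial_ru)^{1/2}.$$
The integral over $r$ is $o(N^2)$. We may therefore replace $\|\langle\lambda w^\top\rangle\|_{\rm F}^2$ in (16) by $|\langle\lambda\rangle|^2|m|^2$.

Next integrate the first equation of (12) over $[r,r+\delta]$. The stochastic integral is $O(\sqrt N)$ in $L^2$. Throughout the interval,
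$$\mathbb E_t|m(r')-m(r)|^2\le N\big(u(r+\delta)-u(r)\big).$$
Applying (10) at both endpoints gives
$$\mathbb E_t\Big|\frac{|m|^2}N-u\Big|\le C\big(u(r+\delta)-u(r)\big)^{1/2}+\frac{o(1)}\delta.$$
The integral of the left side over $r\in[0,s]$ is thus at most $C\sqrt\delta+o(1)/\delta$. Since $\delta$ is arbitrary, it tends to zero. Hölder's inequality and the moment bounds (9) now allow us to replace $|m|^2$ by $Nu$. ∎

### 4.2 Evaluation of the soft model

We integrate Lemma 2 along adaptive paths, following Barbier and Macris (2019) and Barbier et al. (2019).

**Proposition 3.** *For every $t_0\in(0,1)$, $f_N(t_0,0,0)\to D^b_{t_0}$.*

*Proof.* Let $\gamma:[0,1/t_0)\to[0,1]$ be smooth and nondecreasing, and let $0<3\delta<1-t_0$. For $\sigma\in[0,t_0]$, solve
$$\dot q=u(t_0-\sigma,q,r),\qquad\dot r=\gamma\big(u(t_0-\sigma,q,r)\big),\qquad(q,r)(0)\in[\delta,2\delta]^2.$$
For large $N$, the solution stays in the allowed region $0<q,r<1-t_0+\sigma$.

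The vector field has divergence $\partial_qu+\gamma'(u)\partial_ru\ge0$. By Liouville's formula, the flow has Jacobian at least one. Lemma 2 then shows that the integral of $|\partial_tf_N-\frac{\beta^2}2u\hat u|$ along the path is $o(1)$ on average over the starting point. Choose a starting point for which it is $o(1)$. By (13) and (14),
$$f_N(t_0,0,0)=\psi_U^b\Big(\int\gamma(u)\Big)+\alpha\psi_V\Big(\int u\Big)-\frac{\beta^2}2\int u\gamma(u)+O(\delta)+o(1), \tag{17}$$
where the integrals run over $\sigma\in[0,t_0]$.

For the lower bound, take $\gamma$ constant and equal to a maximizer in $D_{t_0}^b$. Since $t_0^{-1}\int u\le1+o(1)$, the main terms of (17) sum to at least $D^b_{t_0}-o(1)$.

For the upper bound, take $\gamma(u)=\gamma_V(t_0u)$. By Jensen's inequality, the main terms sum to at most the path average of
$$\psi^b_U(t_0\gamma(u))+\alpha\psi_V(t_0u)-\frac{\beta^2}2t_0u\gamma(u).$$
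The convex function $q\mapsto\alpha\psi_V(t_0q)-\frac{\beta^2}2t_0q\gamma(u)$ is stationary at $q=u$, and hence minimal there. The displayed expression is therefore at most $D^b_{t_0}$. Let $N\to\infty$ and then $\delta\to0$. ∎

### 4.3 Return to exact separability

We need the value of (3) when the subset is known. With $\theta=\zeta^{-2}-1$, put
$$\psi^\circ(r)=\psi_U(r)+\mathcal I(c;U_r)=\frac\rho2\big(\theta r-\ln(1+\theta r)\big),$$
$$\Lambda(r)=J-\min_{0\le q\le1}\Big\{\psi^\circ(r)+\alpha\psi_V(q)-\frac{\beta^2}2qr\Big\}.$$
Each of $\psi^\circ$, $\alpha\psi_V$ and $\beta^2$ is $\rho$ times its value at the parameters $(\alpha/\rho,1)$.

At $r=1$, the minimum is attained at $q=1$ by (15). Direct computation gives
$$\psi^\circ(1)=\frac\rho2(\zeta^{-2}-1)+\rho\ln\zeta,\qquad\alpha\psi_V(1)=\alpha\ln\frac2{1+\zeta}-\frac\rho2(1-\zeta^2).$$
Since $\beta^2=\rho(\zeta^{-1}-\zeta)^2$, we conclude that
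$$\Lambda(1)=0,\qquad\rho D(\alpha/\rho,1)=J-\min_r\Lambda(r)\ge J. \tag{18}$$

**Proposition 4.** *Under $\mathbb P^*$, $N^{-1}\ln L^*\to D_1^b$ in probability and in mean.*

*Proof.* Fix $t\in(0,1)$ and $\delta>0$. By (11) and Proposition 3,
$$N^{-1}\ln L_t(X^t,\tau)\to D_t^b\quad\text{in }\mathbb P^*\text{-probability}. \tag{19}$$

*Lower bound.* The event $\mathcal T=\{L_t(X^t,\tau)\ge e^{N(D_t^b-\delta)}\}$ has $\mathbb P^*$-probability tending to one. Markov's inequality gives $\mathbb P(\mathcal T)\le e^{-N(D_t^b-\delta)}$. Consequently,
$$\mathbb P^*\big(\mathcal T,\ L^*\le e^{N(D_t^b-2\delta)}\big)\le e^{-N\delta}.$$

*Upper bound.* Let $\overline W_S(X)=\mathbb E[W\mid S,X]$. For $|S|=M$, rescaling $w$ and $\lambda$ by $\sqrt\rho$ shows that $\overline W_S$ is exactly the function $L_t$ for the $M$-variable system with parameters $(\alpha/\rho,1)$. Applying (19) to that system gives
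$$N^{-1}\ln\overline W_{S^*}(X^t)\to J_t:=\rho D^0_t(\alpha/\rho,1).$$
By (18), $\lim_{t\to1}J_t\ge J$.

With probability tending to one, the posterior of $S^*$ given $(X,\tau,G')$ therefore puts mass at least $1/2$ on sets with $\overline W_S(X^t)\ge e^{N(J_t-\delta)}$. Keep only these sets in the sum $L_t=\sum_S\mathbb P(S\mid\tau)\overline W_S$. This gives
$$L_t(X^t,\tau)\ge\tfrac12\,L^*\,\mathbb P(\mathcal E)\,e^{N(J_t-\delta)}.$$
By (19), $N^{-1}\ln L^*\le D_t^b+J-J_t+2\delta$ with probability tending to one.

Letting $t\to1$ and $\delta\to0$ proves convergence in probability. The variable $N^{-1}\ln L^*$ is uniformly bounded under $\mathbb P^*$, so it also converges in mean. ∎

## 5 Results

Throughout this section, $0<\rho<1$ and the inputs are Gaussian or spherical.

### 5.1 $\alpha\le2\rho$

Here $p_N$ is bounded away from zero. We always have $\mathcal N\le\binom NM$, and
$$\mathbb P^*\big(\mathcal N\le e^{-N\delta}\,\mathbb E\mathcal N\big)\le e^{-N\delta}.$$
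Thus $N^{-1}\ln\mathcal N\to\mathcal H(\rho)$ under $\mathbb P^*$. The information about the hidden subset,
$$\mathcal I(S^*;X)=\ln\binom NM-\mathbb E^*\ln\mathcal N,$$
is $o(N)$.

### 5.2 $\alpha>2\rho$

Proposition 4 with $b=0$, together with (1), gives the main result.

**Theorem 5.** *For $0<\rho<1$ and $\alpha>2\rho$, under $\mathbb P^*$,*
$$\frac1N\ln\mathcal N\ \longrightarrow\ \Sigma_*:=\mathcal H(\rho)-J+\max_{0\le r\le1}\ \min_{0\le q\le1}\Big\{\psi_U(r)+\alpha\psi_V(q)-\frac{\beta^2}2qr\Big\}$$
*in probability and in mean.*

**Corollary 6.** *Under the same assumptions, $D>0$ and*
$$\frac{2\rho^2(1-\rho)}{\alpha-\rho}\le\mathcal H(c\mid U)\le\Sigma_*<\mathcal H(\rho).$$
*For pure noise and every $\delta>0$,*
$$e^{-N(D+\delta+o(1))}\le\mathbb P\big(\mathcal N\ge e^{N(\Sigma_*-\delta)}\big)\le e^{-N(D-\delta+o(1))}.$$

*Proof.* For $r\le r_0:=2\rho/(\pi\alpha)$, equation (15) shows that the inner minimum in (3) is attained at $q=0$. Hence $D\ge\psi_U(r_0)>0$.

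By the definition of $\Lambda$,
$$\Sigma_*=\max_r\{\mathcal H(c\mid U_r)-\Lambda(r)\}.$$
For the system with parameters $(\alpha/\rho,1)$, we have $L^*=1/p_N$ almost surely under $\mathbb P^*$. Proposition 4 then gives $\rho D(\alpha/\rho,1)=J$, so $\Lambda\ge0$ by (18). Moreover $\Lambda(0)=J>0$, and $\mathcal H(c\mid U_r)<\mathcal H(\rho)$ for $r>0$. This proves $\Sigma_*<\mathcal H(\rho)$.

Taking $r=1$ gives $\Sigma_*\ge\mathcal H(c\mid U)\ge2\,\mathbb E\operatorname{Var}(c\mid U)$. Since $\varphi(\zeta y)\ge\varphi(y)$,
$$\mathbb E\operatorname{Var}(c\mid U)=\int\frac{(1-\rho)\varphi(y)\cdot\rho\zeta\varphi(\zeta y)}{(1-\rho)\varphi(y)+\rho\zeta\varphi(\zeta y)}\,dy\ge\rho(1-\rho)\zeta. \tag{20}$$

For the last display of the corollary, the upper bound is Markov's inequality. The lower bound follows by changing measure on the event $|N^{-1}\ln\mathcal N-\Sigma_*|\le\delta$, whose $\mathbb P^*$-probability tends to one. ∎

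We turn to the wrongly selected variables. Put $\varepsilon(r)=\mathbb E\operatorname{Var}(c\mid U_r)$, a continuous nonincreasing function. Let $r_*$ be the largest maximizer in (3). The first paragraph of the preceding proof shows that $r_*\ge r_0$.

**Theorem 7.** *For $0<\rho<1$ and $\alpha>2\rho$,*
$$\frac{\rho^2(1-\rho)}{\alpha-\rho}\le\varepsilon(r_*)\le\liminf\varepsilon_N\le\limsup\varepsilon_N\le\varepsilon\Big(\frac{2\rho}{\pi\alpha}\Big)<\rho(1-\rho).$$
*For each fixed ratio $\alpha/\rho>2$ and all but countably many $\rho$, we have $\varepsilon_N\to\varepsilon(r_*)$.*

The value $\rho(1-\rho)$ is that of a subset chosen without looking at the data.

*Proof.* The first inequality follows from (20).

*Step 1: the value of weak hints.* The posterior probability of $S^*$ given $(X,\tau)$ is $\mathbb P(S^*\mid\tau)/(L^*\mathbb P(\mathcal E))$. Proposition 4 therefore gives
$$N^{-1}\mathcal H(S^*\mid X,\tau)\to\mathcal H(c\mid\tau)-J+D_1^b=\mathcal H(\rho)-J+\max_r\{\phi(r)-\mathcal I(c;\tau\mid U_r)\},$$
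where $\phi(r)$ is the inner minimum in (3).

A hint about a bit of mean $p$ carries information $2b^2p(1-p)+O(b^4)$, uniformly in $p$. Hence $\mathcal I(c;\tau\mid U_r)=2b^2\varepsilon(r)+O(b^4)$. Among the maximizers of $\phi$, the point $r_*$ minimizes $\varepsilon$. By compactness, as $b\to0$,
$$\lim_NN^{-1}\mathcal I(S^*;\tau\mid X)=2b^2\varepsilon(r_*)+o(b^2).$$

Let $\varepsilon_N^b$ be the last expression in (2) with the conditioning extended to $(X,\tau)$. The chain rule over the $N$ hints gives
$$2b^2\varepsilon_N^b-Cb^4\le N^{-1}\mathcal I(S^*;\tau\mid X)\le2b^2\varepsilon_N+Cb^4.$$
Consequently,
$$\liminf_N\varepsilon_N\ge\varepsilon(r_*),\qquad\limsup_{b\to0}\ \limsup_N\varepsilon_N^b\le\varepsilon(r_*). \tag{21}$$

*Step 2: removing the hints.* Fix $\rho'<\rho$ and let $N'=\lfloor N\rho/\rho'\rfloor$. Append $N'-N$ independent Gaussian columns to $X$ and shuffle all columns. This produces the hidden-subset model with ratio $\rho'$ and the same $P$ and $M$. An observer who knows which columns were appended has total posterior variance $N\varepsilon_N$ on average.

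For small $b$, this observer can simulate the hints. Draw $k\sim\mathrm{Bin}(N'-M,\,2b/(1+b))$, which is at most $N'-N$ with probability tending to one. Assign hint $0$ to $k$ uniformly chosen appended columns. Assign independent $\mathrm{Bernoulli}((1+b)/2)$ hints to all other columns.

Given the hidden subset, the appended columns form a uniform subset of its complement, independent of the enlarged data. So, up to $o(1)$ in total variation, the simulated hints are conditionally independent. They have mean $(1+b)/2$ on the hidden subset and $(1-b)/2$ off it, as required. Thus
$$N\varepsilon_N\le N'\varepsilon^b_{N'}+o(N).$$

Keep $\alpha/\rho$ fixed and write $\kappa(\rho)=\varepsilon(r_*)/\rho$. By (21),
$$\kappa(\rho)\le\liminf\frac{\varepsilon_N}\rho\le\limsup\frac{\varepsilon_N}\rho\le\kappa(\rho')\qquad\text{for all }\rho'<\rho.$$
Hence $\kappa$ is monotone, and $\varepsilon_N\to\varepsilon(r_*)$ at each of its continuity points. At an arbitrary $\rho$, use $r_*\ge r_0$ at $\rho'$ and let $\rho'\uparrow\rho$ to obtain $\limsup\varepsilon_N\le\varepsilon(r_0)$. Finally, $\varepsilon(r_0)<\rho(1-\rho)$ because $U_{r_0}$ is not independent of $c$. ∎

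## 6 Conclusion and discussion

In the hidden-subset model, the Cover–Gardner line is exactly the threshold for extensive information about the relevant variables. Above it, a random separating subset beats a blind guess. Identification nevertheless remains incomplete at every load: exponentially many subsets separate the data, and the mean proportion of wrong variables in such a subset is asymptotically at least $\rho(1-\rho)/(\alpha-\rho)$. A separation can therefore be highly significant while a positive fraction of its variables is spurious.

In the notation of Xu, Ohzeki and Kabashima (2025), $\Sigma_*$ is the limiting derivative of $N^{-1}\ln\mathbb E\mathcal N^n$ at $n=1$. Their capacity is governed by $n\to0$, which our argument does not reach. Binary inputs, and efficient algorithms attaining the error in Theorem 7, are also not treated here.

## Appendix A. Derivation of Eq. (9)

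Use Lemma 1 before the sign changes, which do not affect $Q,F,T,T'$. Both $|S|$ and $|I|$ equal $\rho N+O(\sqrt N)$ in every $L^p$. The matrices $B^\top B$ and $BB^\top$ have the same nonzero eigenvalues, so
$$T'-T=\frac{|I|-|S|}{s\rho N}.$$

Condition on $(S,I)$. Then $B$ has independent $N(0,t/N)$ entries, and $T$ is a bounded $O(1/N)$-Lipschitz function of $X$. By Gaussian concentration, it differs from its conditional mean $\bar T$ by $O(1/N)$ in every $L^p$. Gaussian integration by parts gives
$$|S|-s\rho N\bar T=\mathbb E\operatorname{tr}(B^\top BR)=\frac tN\,\mathbb E\big[s^2\rho\operatorname{tr}R\operatorname{tr}R'-\|BR\|_{\rm F}^2\big].$$
Since $\|BR\|_{\rm F}^2\le CN$, it follows that
$$(\bar T-1)(t\bar T+1)=t\bar T^2+s\bar T-1=O(N^{-1/2})\quad\text{in }L^p.$$
As $\bar T\ge0$, this proves (9) for $T$ and $T'$.

Given $B$, the variables $Q$ and $F$ are Gaussian quadratic forms with means $T$ and $T'$. Each has $O(N)$ eigenvalues of size $O(1/N)$, so its fluctuations are $O(N^{-1/2})$ in every $L^p$. ∎

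## Appendix B. Derivation of Eq. (10)

**Continuity of $\ln L$.** Put $Y=N+|g_0|^2+|h_0|^2$. Since $\beta<E$, the upper bound in (5) gives, for a small constant $a>0$,
$$\ln\mathbb E\big[We^{a(|g_1|^2+|h_1|^2)}\,\big|\,X,\tau,g_0,h_0\big]\le CY.$$
The lower bound in (5) and Jensen's inequality give $\ln L\ge-CY$. Thus $|\ln L|\le CY$. A second use of Jensen's inequality gives $\langle|g_1|^2+|h_1|^2\rangle\le CY$, and hence $\langle|w|^2+|\lambda|^2\rangle\le CY$.

The gradients of $\ln L$ in $X$, $g_0$ and $h_0$ are $\beta\sqrt{t/N}\langle\lambda w^\top\rangle$, $\beta\langle w\rangle$ and $\beta\langle\lambda\rangle$. Therefore $\ln L$ is $O(\sqrt N)$-Lipschitz on each convex set $\{Y\le C'N\}$. Changing one hint changes $\ln L$ by $O(1)$, because $b<1$. Relabelling rows or columns leaves $L$ unchanged.

**A Gaussian approximation.** Call two random arrays *close* if they can be coupled at Euclidean distance $o(\sqrt N)$ in probability. Write $\hat w=w/|w|$ and $\hat\lambda=\lambda/|\lambda|$.

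By (7) and (8), the law of $X$ given $(S,I,w,\lambda,z)$ is a Gaussian measure $\nu$ tilted by $\det R^{-1}$. The measure $\nu$ has density proportional to
$$\exp\Big(-\frac12\|X\|_{\rm F}^2-\frac{tF}{2s}|X_S^\top\hat\lambda|^2-\frac1{2s}\big|z-\sqrt{tQ}\,X\hat w\big|^2\Big).$$
Its covariance is at most the identity. For such a Gaussian, the transport inequality of Talagrand (1996) and the logarithmic Sobolev inequality of Gross (1975) state that
$$\mathcal W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)\le\int\Big|\nabla\ln\frac{d\nu'}{d\nu}\Big|^2d\nu',$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. The gradient of $\ln\det R^{-1}$ in $X$ is $2\sqrt{t/N}\,BR$, which has bounded Frobenius norm. So the tilt moves $\nu$ by $O(1)$ in $\mathcal W_2$.

Since $z\perp\lambda$, the mean of $\nu$ is $\frac{\sqrt{tQ}}{s+tQ}z\hat w^\top$. Apart from the single direction $\hat\lambda\hat w^\top$, the components $X\hat w$ and $X_S^\top\hat\lambda$ have variances $s/(s+tQ)$ and $s/(s+tF)$. All remaining components are standard. By (9), $X$ is close to
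$$\Gamma_t=G-(1-\sqrt s)\big(G\hat w\hat w^\top+\hat\lambda\hat\lambda^\top G\Pi_S\big)+\sqrt t\,z\hat w^\top. \tag{22}$$
Here $G$ is an independent standard Gaussian matrix and $\Pi_S$ is the coordinate projection.

**Fixing the vectors.** In step 2 of Lemma 1, rotational invariance makes the directions of $w$ and $\lambda_I$ uniform. Given $w$, the $z_\mu$ with $\mu\notin I$ are independent $N(0,tQ+s)$. The empirical laws of $(c_i,\tau_i,w_i)$ and $(\lambda_\mu,z_\mu)$ therefore converge in probability, with second moments, to the following limits:

- $w_i$ is $N(0,1/\rho)$ on $S$, independently of $\tau_i$, and is zero elsewhere.
- $(\lambda_\mu,z_\mu)$ is $(|Z|/\sqrt\rho,0)$ on a fraction $\rho/\alpha$ of the rows and $(0,|Z|)$ on the others.

Choose deterministic $(\bar S,\bar\tau,\bar w,\bar\lambda,\bar z)$ with the same limits. After sorting rows and columns, $w,\lambda,z$ are close to their barred versions, and $(S,\tau)$ differs from $(\bar S,\bar\tau)$ in $o(N)$ places. The matrix $G$ is independent of these variables and has operator norm $O(\sqrt N)$ in probability. Hence $X$ is close to the matrix $\bar\Gamma_t$ obtained by inserting the barred variables in (22).

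Make the same substitution in (4). The vector $g_{S^c}$ is independent Gaussian noise. Moreover, $g_0-(r/s)g$ and $h_0-(q/s)h$ are Gaussian and independent of $(S,\tau,X,g,h)$, also under $\mathbb Q_t$. So $(X,g_0,h_0)$ is close to a Gaussian vector with deterministic mean and covariance of bounded operator norm. For this vector, $Y\le C'N$ with probability tending to one.

Apply Gaussian concentration to a Lipschitz extension of $\ln L$ from $\{Y\le C'N\}$, with hints $\bar\tau$. It shows that $N^{-1}\ln L$ is within $o(1)$ of a deterministic number in probability. The bound $|\ln L|\le CY$ and the corresponding moment bounds upgrade this to (10). All estimates are uniform in $t\le t_0$ and $q,r$. The argument also gives
$$N^{-1}\ln L_t(\bar\Gamma_t,\bar\tau)-f_N(t,0,0)\to0\quad\text{in probability}. \tag{23}$$
∎

## Appendix C. Derivation of Eq. (11)

**An equivalent conditioning.** Fix $S=S^*$. Let $a\in\mathbb R^S$ be an independent standard Gaussian vector, and let $w$ now denote its projection on the cone $\{v:X_Sv\ge0\}$.

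If $S$ does not separate, this cone is almost surely $\{0\}$. If $S$ separates, then $w\ne0$ with conditional probability at least $1/2$. The law of $X$ under $\mathbb P^*$ therefore has density at most $2$ with respect to its law under $\mathbb P(\,\cdot\mid w\ne0)$. It suffices to prove (11) under the latter law.

Almost surely on $\{w\neq0\}$, the active set $I$ has $|I|<M$. With $B=X_{I,S}$, it is characterized by
$$a=w-B^\top\lambda,\qquad Bw=0,\qquad\lambda>0,\qquad X_{I^c,S}\,w>0.$$
For any fixed $I$ with $|I|<M$, the two equalities determine $w$ and $\lambda$. Exactly one of the $2^P$ choices of row signs then satisfies the inequalities.

We may thus draw $I$ uniformly among the sets of size less than $M$, draw $(X,a)$ without conditioning, and correct the row signs afterwards. Since $\alpha>2\rho$, the difference $M-|I|$ is bounded in probability.

**The active block.** Work before the sign changes, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$, padded with zeros. The empirical law of the $|I|$ values $\sigma_j/\sqrt M$ converges to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$, and $\sigma_1/\sqrt M\to2$ (see Bai and Silverstein, 2010). Hence, in probability,
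$$\sum_{j\le|I|}\sigma_j^{-2}\to\infty,\qquad\max_j(\sigma_j-\sigma_{j+2})=o(\sqrt N). \tag{24}$$
Given $B$, the vector $\lambda$ is $N(0,(BB^\top)^{-1})$, so $|\lambda|\to\infty$ in probability. It follows that $|B^\top\hat\lambda|\le|a|/|\lambda|=o(\sqrt N)$. Together with $Bw=0$, this shows that $B$ is close to its compression
$$B'=(1-\hat\lambda\hat\lambda^\top)B(1-\hat w\hat w^\top).$$

The law of $(B,w,\lambda)$ is invariant under rotations on both sides. Thus $\hat w$ and $\hat\lambda$ are independent and uniform. Given them, $B'$ is a bi-orthogonally invariant map from $w^\perp$ to $\lambda^\perp$, and the law of its singular values does not depend on them.

By interlacing, the $j$-th singular value of $B'$ lies in $[\sigma_{j+2},\sigma_j]$. The same holds for the standard Gaussian matrix obtained by deleting a fixed row and column of $B$. By (24), the squared distance between the two lists of singular values is at most
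$$2\sigma_1\max_j(\sigma_j-\sigma_{j+2})=o(N).$$
Using common Haar singular vectors, we conclude that $B'$ is close to the compression of a standard Gaussian matrix independent of $(\hat w,\hat\lambda)$.

**Conclusion.** For $\mu\notin I$, the sign correction replaces the component of row $\mu$ along $\hat w$ by its absolute value $z_\mu$, and the other components remain standard Gaussian. On $I$, it replaces the entries of $\lambda$ by their absolute values and preserves the law of the independent Gaussian matrix. So $X$ is close to the matrix (22) with $t=1$.

After normalizing $|w|^2=|\lambda|^2=N$, the empirical laws have the limits listed in Appendix B. After sorting, $X$ is therefore close to $\bar\Gamma_1$, and $\tau$ differs from $\bar\tau$ in $o(N)$ places.

Finally, $\sqrt t\,\bar\Gamma_1+\sqrt s\,G'$ and $\bar\Gamma_t$ are Gaussian with the same mean. Their covariances differ only along the single direction $\bar\lambda\bar w^\top$. Hence $X^t$ is close to $\bar\Gamma_t$. The continuity of $\ln L_t$ and (23) give (11). ∎
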